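\documentstyle[aps,preprint,tighten,floats]{revtex}

\begin{document}

\title{The Price of Robustness in Testing the Fit of Continuous
Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
A test of goodness-of-fit should notice small errors in a model and
ignore a few bad data points.  How far it can do both is determined
here, up to constant factors, for every model whose amplitude (square
root) has a square-integrable gradient.  Errors are measured in
Hellinger distance, and the alternatives obey a known bound on the same
gradient.  If up to $t\ge1$ of $N$ points on the line may be replaced
after inspection, the smallest detectable error $\epsilon$ is set by
$N\epsilon^2=t+\sqrt{(X+tW)/\epsilon}$, where $X$ and $W$ are the widths
of the bulk and of the tail of the model.  Matching upper and lower
bounds are proved in every dimension, and also for outliers drawn
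independently of the data.  Among tests that tolerate a fixed small
multiple of $N\epsilon^2$ replaced points, the Hellinger form of Holy's
binless $\chi^2$, suitably tuned, cannot be improved by more than a
constant factor for models with power-law tails, or by more than a
factor of order $(\ln N)^{1/3}$ for a gaussian.
\end{abstract}
\vskip 1cm

Suppose that a coin is tossed many times and that a few of the outcomes
are recorded wrongly.  A bias in the coin can be detected once it
exceeds the sampling error plus the error in the records; the two
difficulties simply add.  When the outcomes lie in a continuum there is
a third difficulty.  A model has tails, where the data points are far
apart, and there the only evidence against it may be a few points lying
unusually close together.  A handful of bad points can manufacture the
same evidence.  A test must either use this evidence and be fragile, or
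ignore it and lose power.

Holy \cite{Holy} proposed a measure of fit that is meant to be
insensitive to the tails.  Following Good and Gaskins \cite{GG}, he
writes a density as $Q=\psi^2$, penalizes gradients of the amplitude
$\psi$, and finds the most likely amplitude $\psi_{\rm cl}$ for a given
smoothing length $1/\kappa$.  A model $Q_0=\psi_0^2$ is compared with
$N$ data points through a statistic whose Hellinger form
\cite{formnote} is
\begin{equation}
\label{eq:chi}
\chi^2=4N\int dx\,(\psi_{\rm cl}-\psi_0)^2 .
\end{equation}
He argues that this statistic is robust, and finds that its fluctuations
are of order $\sqrt{\kappa X}$, where $X$ is the width of the region
occupied by the data.  One might therefore hope that it, or some
refinement, detects an error $\epsilon$ among $t$ outliers as soon as
$N\epsilon^2$ exceeds $t+\sqrt{\kappa X}$.  We show that in general no
statistic does so.  We find the missing term for every model of finite
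Fisher information, and use it to bound how far Eq.~(\ref{eq:chi}) can
be improved.

The robustness of Hellinger methods has a long history
\cite{Beran,Lindsay}, and between two fixed hypotheses it costs only a
constant factor \cite{Suresh}.  Without outliers, optimal rates for
goodness-of-fit go back to Ingster \cite{Ingster}, and they are known
model by model in total variation \cite{VV,BW}.  The closest results
with outliers also use total variation.  Acharya, Sun and Zhang
\cite{ASZ} treat replaced points for the worst model on a finite
alphabet.  Tolerance of a perturbed distribution is treated, up to
logarithms, in Ref.~\cite{CJKL} for finite alphabets and in
Ref.~\cite{Kania} for smooth densities; the former leaves the Hellinger
trade-off open.  Its two endpoints have been studied for the worst
discrete model \cite{DKW,HJW}.  For gaussian means, outliers chosen
after seeing the data are known to be more harmful than independent
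ones \cite{CHLLN}.  The results below hold for each continuous model
separately, cover both kinds of outlier, and have no logarithmic gaps.

What should be asked of a test?  We work in ${\bf R}^d$, write
$\|\cdot\|$ for the $L^2$ norm, and measure errors by the Hellinger
distance $H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|$.  The model is any density
whose amplitude has a square-integrable gradient, and the unit of length
is chosen so that $\|\nabla\psi_0\|\le1$.  A density $Q$ is called
{\em smooth\/} if $\|\nabla\sqrt Q\|\le2$.  The data are $N$ unordered
points, and $t\ge1$ is a known bound on the outliers, which may enter in
two ways.  Under {\em tampering}, the points are drawn independently
from $Q$, and an adversary who sees them replaces up to $t$ of them.
Under {\em background\/} \cite{Huber}, they are drawn independently from
$P=(1-\alpha)Q+\alpha G$, where $G$ is any density and $N\alpha\le t$.
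A test, possibly randomized, has {\em resolution\/} $r$ if, whatever the
outliers, it accepts with probability at least $2/3$ when $Q=Q_0$, and
rejects with probability at least $2/3$ when $Q$ is smooth and
$H(Q,Q_0)\ge r$.

Which features of the model matter?  Fix $0<\epsilon\le1/2$.  Let $E$ be
a set of least volume with $Q_0(E)=1-\epsilon^2$, and let $y>0$ be the
essential infimum of $Q_0$ on $E$.  Up to null sets, $Q_0\ge y$ on $E$
and $Q_0\le y$ elsewhere.  Put
\begin{equation}
X=|E|,\qquad W=\epsilon^2/y,\qquad \kappa=1/\epsilon,\qquad
S=N\epsilon^2 .
\end{equation}
Thus $X$ is the volume of the bulk, and $W$ is the volume that the
remaining mass would fill at the density where the bulk ends.  The
letters $c$ and $C$ denote positive constants, depending only on $d$,
whose values may change from line to line.  We write $\asymp$ for
equality up to such factors.

\medskip\noindent{\bf Theorem 1.} {\em Under tampering, some test has
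resolution $C\epsilon$ if $S$ is at least
\begin{equation}
\label{eq:tamper}
t+\sqrt{\kappa^d\,(X+tW)} ,
\end{equation}
and no test has resolution $c\epsilon$ if $S$ is at most this quantity.}

\medskip\noindent{\bf Theorem 2.} {\em Under background, the same two
statements hold with (\ref{eq:tamper}) replaced by
\begin{equation}
\label{eq:back}
t+\sqrt{\kappa^d\,(\tilde X+\tau W)} ,
\end{equation}
where
\[
\tau={t\over1+\ln t},\qquad
\tilde X=\int_E dx\,\exp\left[(y_*/Q_0)^{1/3}\right],\qquad
y_*={t^2\kappa^d\over NS^2}.
\]
The impossibility statement holds even if the contaminated density $P$
is known to be smooth.}

\medskip\noindent{\bf Theorem 3.} {\em Let $d=1$ and $S\ge t+\kappa X$.
Compute $\psi_{\rm cl}$ with $\kappa=1/\epsilon$, and reject when the
statistic (\ref{eq:chi}) exceeds a suitable constant times $S$.  This
test has resolution $C\epsilon$ under either kind of outlier.}

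\medskip
Divided by $S$, each of (\ref{eq:tamper}) and (\ref{eq:back}) decreases
at least as fast as $\epsilon^{-3/2}$.  The value of $\epsilon$ at which
the ratio crosses one, if below $1/2$, is therefore the best resolution
up to a constant factor.  For familiar models $\tilde X$ may be replaced
by $X$ \cite{tildenote}.  We prove Theorems 1 and 2 together, with the
convention that $\tau=t$ and $y_*=0$ under tampering, so that
(\ref{eq:back}) covers both.

A few elementary facts will be used throughout.  Divide space into cubic
cells $A_j$ of side $h$.  Let $\bar Q$ denote the cell average of $Q$,
and put $\bar\psi_0=\sqrt{\bar Q_0}$ and $p_j=Q_0(A_j)$.  On one cell,
Poincar\'e's inequality puts $\sqrt Q$ within
$(h/\pi)\|\nabla\sqrt Q\|$ of its mean, and $\sqrt{\bar Q}$ is no
farther from that mean than $\sqrt Q$ is.  Summing over cells,
\begin{equation}
\label{eq:bin}
H(Q,\bar Q)\le h\,\|\nabla\sqrt Q\| .
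\end{equation}
Averaging over cells never increases $H$.  For any set $A$ we have
$P(A)\le2Q(A)+2H^2(P,Q)$.  A background obeys $NH^2(P,Q)\le2t$.  Finally,
$I(F)=\|\nabla\sqrt F\|^2$ is homogeneous of degree one in $F\ge0$, and
is subadditive by the Cauchy--Schwarz inequality.

How can the bound be attained?  Suppose that $S$ is at least
(\ref{eq:back}).  We may assume $\epsilon\le1/10$, since otherwise the
claim is empty for large $C$; then $N\ge100$.  Take $h=\epsilon$.  Call a
cell {\em central\/} if at least half its volume lies in $E$, and let $U$
be the union of the central cells.  By Eq.~(\ref{eq:bin}),
\begin{equation}
\label{eq:U}
|U|\le2X,\qquad
Q_0(U^c)\le2\int_{E^c}dx\,\bar Q_0\le8\epsilon^2 .
\end{equation}
Keep a random subset of the data whose size is Poisson with mean $N/2$.
This size exceeds $N$ with probability at most $0.02$, which we count as
a failure.  Otherwise we may treat the cell counts $n_j$, before any
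tampering, as independent Poisson variables with means
$\Lambda_j=NP(A_j)/2$, where $P=Q$ if there is no background.  The model
predicts $m_j=Np_j/2$, and in a central cell
\[
m_j\ge{Ny\epsilon^d\over4}={S\over4\kappa^dW}\ge{\tau\over4S}.
\]
Put
\begin{equation}
\label{eq:R}
R={32S\over t}\ge32,\qquad s_j={1\over Rm_j}\le{t\over8\tau}.
\end{equation}

The statistic is built from the Laguerre polynomials $L_n$ and the Bessel
function $\Phi(z)=J_0(2\sqrt z)$; the classical facts needed are
collected in Ref.~\cite{Szego}.  Define $f_j$ by
\begin{equation}
\label{eq:f}
f_j(n+1)-f_j(n)=R\left[\Phi(1/R)-L_n(s_j)\right].
\end{equation}
Let $g_j(\Lambda)$ be the mean of $f_j(n)$ when $n$ is Poisson with mean
$\Lambda$, and fix the additive constant by $g_j(m_j)=0$.  If $n_\circ$
points fall outside $U$, the statistic is
\begin{equation}
T=n_\circ+\sum_{j\ {\rm central}}f_j(n_j).
\end{equation}

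Consider one cell, drop the index, and write $z=s\Lambda$ and
$z_0=sm=1/R$.  The derivative of $g$ is the mean of
Eq.~(\ref{eq:f}), so $g'=R[\Phi(z_0)-\Phi(z)]$.  The power series of
$\Phi$ gives $1/2\le-\Phi'\le1$ on $[0,1]$.  For $z\ge1$ we have
$|\Phi(z)|<0.6$, whereas $\Phi(z_0)\ge31/32$.  Hence
$g'\asymp R(z-z_0)/(1+z)$, and integration gives
\begin{equation}
\label{eq:g}
g(\Lambda)\asymp{R\over s}\,{(z-z_0)^2\over1+z}
={(\Lambda-m)^2\over m+\Lambda/R}.
\end{equation}
This is a blended $\chi^2$ of the kind studied by Lindsay
\cite{Lindsay}.  In particular,
\begin{equation}
\label{eq:gH}
c\,(\sqrt\Lambda-\sqrt m)^2\le g(\Lambda)\le CR\,(\sqrt\Lambda-\sqrt m)^2 .
\end{equation}

The variance of $f(n)$ is
\begin{equation}
\label{eq:var}
\sum_{k\ge1}{\Lambda^kg^{(k)}(\Lambda)^2\over k!}
=\Lambda g'^2+R^2\Lambda\sum_{k\ge1}{s^kJ_k(2\sqrt z)^2\over(k+1)!}.
\end{equation}
The first term on the right is at most $CRg\le CSg$.  If $z\le2z_0$, the
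bound $J_k^2\le z^k/k!^2$ shows that the second is at most
\[
R^2z^2\sum_{k\ge0}{(sz)^k\over k!^3}\le4v,\qquad
v=\exp\left[3(2s/R)^{1/3}\right].
\]
If $z>2z_0$, the bound $J_k^2\le\min(1,z)$ shows that it is at most
$8e^sR^2(z-z_0)^2/(1+z)\le Ce^{2s}Rg$.  This is at most $CSg$, because
Eq.~(\ref{eq:R}) gives $e^{2s}\le2t$.

It remains to sum the $v_j$.  Under tampering $v_j\le C$, and there are
at most $2\kappa^dX\le2S^2$ central cells.  Under background, note that
at least a quarter of each central cell consists of points of $E$ with
$Q_0\le4p_j\kappa^d$.  At such points
$54s_j/R\le432\kappa^d/(R^2NQ_0)\le y_*/Q_0$, so
$\sum v_j\le4\kappa^d\tilde X\le4S^2$.  In both cases
\begin{equation}
\label{eq:varT}
{\rm Var}\,T\le CS^2+CS\langle T\rangle .
\end{equation}

If $Q=Q_0$, then $\sum_j(\sqrt{\Lambda_j}-\sqrt{m_j})^2\le t$ and
$P(U^c)\le20\epsilon^2$.  Equation~(\ref{eq:gH}) gives
$\langle T\rangle\le10S+CRt\le CS$.  If instead $Q$ is smooth and
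$H(Q,Q_0)\ge\Gamma\epsilon$ with $\Gamma\ge8$, then Eq.~(\ref{eq:bin})
and $H(P,Q)\le\sqrt2\,\epsilon$ give
$H(\bar P,\bar Q_0)\ge(\Gamma-5)\epsilon$.  The cells outside $U$
contribute at most $P(U^c)+8\epsilon^2$ to the square of this distance,
so $\langle T\rangle\ge c\,[(\Gamma-5)^2-8]\,S$.  Under tampering
$|L_n(s_j)|\le e^{1/16}$, so by Eq.~(\ref{eq:f}) replacing $t$ points
changes $T$ by at most $6Rt=192S$.  By Chebyshev's inequality and
Eq.~(\ref{eq:varT}), a threshold at a large constant times $S$ separates
the two cases with probability $0.9$ once $\Gamma$ is a large enough
constant.  This proves the positive halves of Theorems 1 and 2.

Why can no test do better?  Suppose that $S$ is at most
(\ref{eq:back}).  Let $b>0$ be a small constant, chosen last; the other
constants do not depend on it.  We shall construct smooth alternatives
at distance at least $c\sqrt b\,\epsilon$ that cannot be told from the
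model.  They can hide among the outliers, in the tail, or in the bulk.

The first case is $S\le2t$.  Take $Q=(1-\alpha)Q_0+\alpha G$, with
$\alpha=b\epsilon^2$ and $G$ a distant translate of $Q_0$.  Then
$I(Q)\le1$, and $H^2(Q,Q_0)\ge\alpha$ if the translate is distant
enough.  Since $N\alpha\le2bt$, this $Q$ is itself the model with a
permitted background.  A tamperer can imitate it by replacing each point
with probability $\alpha$, and exceeds the budget with probability at
most $2b$.  So from now on we assume
\begin{equation}
\label{eq:rest}
S>2t,\qquad\mbox{and hence}\qquad S^2\le4\kappa^d(\tilde X+\tau W).
\end{equation}

Take $h=\epsilon/10$.  Call a cell {\em good\/} if $p_j>0$ and
$\int_{A_j}dx\,(\psi_0-\bar\psi_0)^2\le p_j/16$.  By
Eq.~(\ref{eq:bin}), the other cells have total mass at most $16h^2$.  By
the triangle inequality, any quarter of the volume of a good cell has
mass at least $p_j/16$.  Choose functions $0\le\omega_j\le1$ supported
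in $A_j$, with $|\nabla\omega_j|\le C/h$, equal to one on a quarter of
the cell and to zero on another quarter.  We shall select finitely many
good cells, and numbers $\eta_j>0$ with
\begin{equation}
\label{eq:eta}
\eta_j^2\le Cb,\qquad\sum_jp_j\eta_j^2=b\epsilon^2 .
\end{equation}
For signs $\sigma_j=\pm1$, in the manner of Ref.~\cite{Ingster}, put
\[
F_\sigma=Q_0\Big(1+\sum_j\sigma_j\eta_j\omega_j^2\Big),\qquad
Z_\sigma=\int dx\,F_\sigma,\qquad Q_\sigma=F_\sigma/Z_\sigma .
\]
For small $b$ we have $\eta_j\le1/2$, so $1/2\le Z_\sigma\le3/2$.  The
product rule gives $\|\nabla\sqrt{F_\sigma}\|\le\sqrt{3/2}+C\sqrt b$.
Thus $I(Q_\sigma)\le3+C\sqrt b$, and every $Q_\sigma$ is smooth.  On the
two quarters of cell $j$, the ratio $\sqrt{Q_\sigma/Q_0}$ takes two
constant values that differ by at least $c\eta_j$.  One of them differs
from $1$ by at least half as much, so
$H^2(Q_\sigma,Q_0)\ge cb\epsilon^2$.

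Replace the sample by a Poisson process of intensity $MQ_0$ or
$MF_\sigma$, with $M=100N$.  It has at least $N$ points except with
probability $0.03$, and a random $N$ of them form a sample from the
normalized intensity.  The process is the union of a part with intensity
$MQ_0(1-\sum\omega_j^2)$ and, for each $j$, a Poisson number $n_j$ of
points with density proportional to $Q_0\omega_j^2$.  Only the counts
$n_j$ carry information.  Their means are $m_j$ under the model and
$m_j+\sigma_ju_j$ under $Q_\sigma$, where now
\[
m_j=M\int dx\,Q_0\omega_j^2\le Mp_j,\qquad u_j=m_j\eta_j,\qquad
\sum_jm_j\eta_j^2\le100bS .
\]

A background is introduced by adding random amounts $\zeta_j\ge0$ to
these means.  We shall always have
\begin{equation}
\label{eq:zeta}
\langle\zeta_j\rangle\le C\,(t/S)\,m_j\eta_j^2 .
\end{equation}
Then $\sum\langle\zeta_j\rangle\le Cbt$, and the background fraction
obeys $N\alpha\le\sum\zeta_j/50\le t$ except with probability $Cb$.  The
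function added to $Q_0$ or $F_\sigma$ is
$\sum(\zeta_j/m_j)Q_0\omega_j^2$.  The mean of its $I$ is at most
\[
C\sum_j\eta_j^2\Big(\int_{A_j}dx\,|\nabla\psi_0|^2+p_j/h^2\Big)\le Cb .
\]
So, except with probability $C\sqrt b$, we have $I(P)\le3+C\sqrt b$ and
the contaminated density is smooth as well.

It therefore suffices to choose $\sigma_j$ and $\zeta_j$ at random,
independently from cell to cell, so that the laws of the counts under
the two hypotheses are within $Cb$ in total variation.  A test with the
forbidden resolution would make its acceptance probabilities differ by
at least $1/3-0.06-C\sqrt b$, a contradiction for small $b$.

The backgrounds come from matching moments, a method used in
Refs.~\cite{LNS,WuYang,CJKL}.  The version needed here allows the
background only to add intensity.

\medskip\noindent{\bf Lemma.} {\em Let $D\ge1$ be an integer, $0<u<m$
and $B\ge8uD^2$.  There are random means $m+\zeta^0$ and
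$m+\sigma u+\zeta^1$, with $\sigma=\pm1$, $\zeta^i\ge0$ and
$\langle\zeta^i\rangle\le4u^2D^2/B$, whose Poisson mixtures $\pi^0$ and
$\pi^1$ satisfy}
\begin{mathletters}
\begin{equation}
\label{eq:L1}
\sum_n|\pi^1_n-\pi^0_n|\le{5u^2D^2\over B^2}\sum_{k>D}{(2B)^k\over k!},
\end{equation}
\begin{equation}
\label{eq:L2}
H^2(\pi^0,\pi^1)\le{50u^4D^4\over B^4}\sum_{k>D}{(B^2/m)^k\over k!}.
\end{equation}
\end{mathletters}

To see this, let $w$ be a polynomial of degree less than $D$.  Markov's
inequality for polynomials gives $\max|w'|\le(2D^2/B)\max|w|$ on
$[-u,B]$.  Since $4uD^2/B\le1/2$, the maximum of $|w|$ on $[-u,B]$ is at
most twice its maximum on $[u,B]$.  Therefore
\[
{u\over2}\,|w(u)-w(-u)|\le{4u^2D^2\over B}\max_{[u,B]}|w| .
\]
By the Hahn--Banach theorem, the functional $(u/2)[w(u)-w(-u)]$ is
represented by a signed measure $\nu^+-\nu^-$ on $[u,B]$ of total
variation at most $4u^2D^2/B$.  The measures $\rho^\pm=\nu^\pm(dx)/x$
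have masses $|\rho^\pm|\le1/2$.  Writing a polynomial of degree at most
$D$ as a constant plus $xw(x)$ shows that
\[
(1+|\rho^-|-|\rho^+|)\,\delta_0+\rho^+
\qquad\mbox{and}\qquad
{\textstyle{1\over2}}(\delta_u+\delta_{-u})+\rho^-
\]
have the same moments of orders $0,\ldots,D$.  Normalize them, and use
them as the laws of $\zeta^0$ and of $\sigma u+\zeta^1$.  A value $x$
drawn from $\rho^-$ is read as $\sigma=1$, $\zeta^1=x-u$.  The bound on
$\langle\zeta^i\rangle$ follows, and the $k$th moments differ by
$\Delta_k$ with $|\Delta_k|\le5u^2D^2B^{k-2}$ for $k>D$.

If $|f|\le1$, the Poisson mean of $f$ is an entire function of $\Lambda$
whose $k$th derivative at $m$ is at most $2^k$ in modulus.  Its Taylor
series gives Eq.~(\ref{eq:L1}).  Next let ${\cal P}_m$ be the Poisson
law.  The identity
$\sum_n{\cal P}_{m+x}(n){\cal P}_{m+x'}(n)/{\cal P}_m(n)=e^{xx'/m}$
gives
\[
\sum_n{(\pi^1_n-\pi^0_n)^2\over{\cal P}_m(n)}
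=\sum_{k>D}{\Delta_k^2\over k!\,m^k}.
\]
Since $\zeta^0=0$ with probability at least $1/2$, we have
$\pi^0\ge{\cal P}_m/2$.  Equation~(\ref{eq:L2}) follows, and the lemma
is proved.

Now fix an absolute constant $C_1\ge1$ with
$\exp[(1+\ln t)^{1/3}]\le C_1t/(1+\ln t)$ for all $t\ge1$, and put
$K=8(1+C_1)$.  The second case, in which the alternative hides in the
tail, is
\begin{equation}
\label{eq:tail}
S^2\le K\kappa^d\tau W,\qquad\mbox{that is,}\qquad
Ny\epsilon^d\le K\tau/S .
\end{equation}
The set $\{Q_0\le y\}$ has mass at least $\epsilon^2$.  On the part of
it where $\bar Q_0>4y$ we have $\psi_0\le|\psi_0-\bar\psi_0|$, so this
part has mass at most $h^2$.  The good cells with $\bar Q_0\le4y$ thus
have mass at least $\epsilon^2-17h^2$.  Select finitely many of them with
mass at least $\epsilon^2/2$, and satisfy Eq.~(\ref{eq:eta}) with a
common value of $\eta_j$.  By Eq.~(\ref{eq:tail}),
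\begin{equation}
\label{eq:light}
m_j\le C\tau/S,\qquad\sum_ju_j^2\le Cb\tau .
\end{equation}

Under background, apply the lemma with $D=\lceil1+\ln t\rceil$ and
$B=D/20$.  Then $Dm_j\le Ct/S$.  This gives both
$8u_jD^2/B\le C\sqrt b\le1$ and Eq.~(\ref{eq:zeta}).  Using
$k!\ge(k/e)^k$, the right side of Eq.~(\ref{eq:L1}) is at most
$Cu_j^2e^{-D}\le Cu_j^2/t$.  The sum over cells is at most $Cb$, as
required.

Under tampering we use a coupling instead, as in Ref.~\cite{ASZ}.  Take
fair independent signs and no background.  If $f$ is $1$-Lipschitz, its
Poisson mean $g$ has $|g''|\le2$, so
\[
\left|{\textstyle{1\over2}}g(m_j+u_j)+{\textstyle{1\over2}}g(m_j-u_j)
-g(m_j)\right|\le u_j^2 .
\]
By Kantorovich--Rubinstein duality, the counts under the two hypotheses
can be coupled with mean absolute difference at most $u_j^2$.  Let the
two processes share as many points as possible.  By
Eq.~(\ref{eq:light}), they then differ by at most $t$ insertions and
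deletions, except with probability $Cb$.

Give all the points independent uniform labels, and keep the $N$ lowest
in each process.  An insertion or deletion changes at most one kept
point, so the two samples differ by at most $t$ replacements.  The
adversary, shown the sample from $Q_0$, draws its partner from the
conditional law and substitutes it whenever the budget allows.  The
tampered sample is within $0.06+Cb$ in total variation of a clean sample
from a random $Q_\sigma$.  Again no test can separate the two.

In the third case Eq.~(\ref{eq:tail}) fails, and the alternative hides in
the bulk.  Now $Ny\epsilon^d>K\tau/S$, and with $S>2t$ this gives
$y_*/y\le(1+\ln t)/2K$.  The integrand of $\tilde X$ is therefore at
most $C_1\tau$.  Let $E'$ consist of the points of $E$ that lie in good
cells and have $\bar Q_0/4\le Q_0\le4\bar Q_0$.  Where these inequalities
fail, $|\psi_0-\bar\psi_0|\ge\psi_0/2$.  So $E\setminus E'$ has mass at
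most $20h^2\le\epsilon^2$, and volume at most $W$.  By
Eq.~(\ref{eq:rest}),
\begin{equation}
\label{eq:Eprime}
\kappa^d\int_{E'}dx\,\exp\left[(y_*/Q_0)^{1/3}\right]
\ge{S^2\over4}-(1+C_1)\kappa^d\tau W\ge{S^2\over8}.
\end{equation}

Select the cells that meet $E'$ in positive volume.  They have
$\bar Q_0\ge y/4$, so they are finite in number and $p_j\ge c\tau/(NS)$.
In cell $j$ put
\[
\gamma_j=(4y_*/\bar Q_0)^{1/3},\qquad
D_j=\max(1,\lceil\gamma_j\rceil),\qquad V=\sum_je^{D_j}.
\]
Since $\gamma_j^3\le16y_*/y\le1+\ln t$, we have $e^{D_j}\le C\tau$.
Equation~(\ref{eq:Eprime}) gives $V\ge S^2/8$.  Hence the choice
$p_j\eta_j^2=b\epsilon^2e^{D_j}/V$ satisfies Eq.~(\ref{eq:eta}), and
$m_j\eta_j^2\le100bSe^{D_j}/V$.  We claim that the two laws of each count
can be arranged to obey
\begin{equation}
\label{eq:cellH}
H^2(\pi^0,\pi^1)\le C\,(m_j\eta_j^2)^2e^{-D_j}.
\end{equation}

If $D_j=1$, as always happens under tampering, use a fair sign and no
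outliers.  The Poisson identity above gives
$H^2\le\cosh(m_j\eta_j^2)-1$, and $m_j\eta_j^2\le Cb/S\le1$, so the claim
holds.  If $D_j\ge2$, then $D_j\le2\gamma_j$, and so
$m_jD_j^3\le Ct^2/S^2$.  Apply the lemma with $B^2=m_jD_j/20$.  We have
$u_jD_j^2/B=\eta_j(20m_jD_j^3)^{1/2}\le C\eta_jt/S$, which gives both the
hypothesis of the lemma and Eq.~(\ref{eq:zeta}).  The right side of
Eq.~(\ref{eq:L2}) is at most
$C(m_j\eta_j^2)^2D_j^2(e/20)^{D_j}$, and the claim follows because
$e^2<20$.

The squared Hellinger distance is subadditive over independent cells,
and Eq.~(\ref{eq:cellH}) sums to at most $Cb^2S^2/V\le Cb^2$.  The total
variation is therefore at most $Cb$.  This completes the proofs of
Theorems 1 and 2.

How well does the binless statistic do?  Let $d=1$, and let $\mu$ be the
empirical measure of the data.  Equation~(7) of Ref.~\cite{Holy} says
that $\psi_{\rm cl}=\varphi/\|\varphi\|$, where $\varphi$ is the positive
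decaying solution of $\varphi-\kappa^{-2}\varphi''=\mu/\varphi$.  With
the inner product $(f,g)_\kappa=\int dx\,(fg+\kappa^{-2}f'g')$, this reads
\begin{equation}
\label{eq:weak}
(\varphi,f)_\kappa={1\over N}\sum_i{f(x_i)\over\varphi(x_i)}.
\end{equation}
In particular $\|\varphi\|\le\|\varphi\|_\kappa=1$.  Let
$\tilde\varphi$ be the solution after tampering.  Add
Eq.~(\ref{eq:weak}) for $(\varphi,\tilde\varphi)_\kappa$ to the same
equation for $(\tilde\varphi,\varphi)_\kappa$.  All terms are positive,
and each unaltered point contributes at least $2/N$.  Hence
\begin{equation}
\label{eq:stable}
\|\varphi-\tilde\varphi\|_\kappa^2\le2t/N\le2\epsilon^2 .
\end{equation}

We also use the pointwise comparison of Eggermont and LaRiccia
\cite{EL}.  Put $k_a(x)=(a/2)e^{-a|x|}$.  Since $\varphi$ is a positive
combination of translates of $k_\kappa$, it obeys
$|\varphi'|\le\kappa\varphi$.  So
$\varphi^2-(\varphi^2)''/2\kappa^2=\mu-\varphi'^2/\kappa^2$ lies between
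$\mu-\varphi^2$ and $\mu$.  Convolving with the Green's functions gives
\begin{equation}
\label{eq:compare}
{\textstyle{1\over2}}\,k_{2\kappa}*\mu\le\varphi^2\le k_{\sqrt2\kappa}*\mu .
\end{equation}

Let $Q=\psi^2$ be smooth, and let the untampered data come from $P$,
where $H^2(P,Q)\le2\epsilon^2$.  Take $U$ as in Eq.~(\ref{eq:U}), and put
$\tilde P=k_{\sqrt2\kappa}*P+\kappa/(\sqrt2N)$.  Then
$\int_Udx\,\tilde P\le1+\sqrt2\,\epsilon^2$, because $\kappa X\le S$.
Given $x_i$, the mean of $\varphi^2(x_i)$ is at most $\tilde P(x_i)$.  By
Jensen's inequality and Eq.~(\ref{eq:weak}), the mean of
$(\varphi,\psi)_\kappa$ is at least the integral over $U$ of
\[
{\psi P\over\sqrt{\tilde P}}\ge2\psi\sqrt P-\psi\sqrt{\tilde P}
\ge{Q\over2}+P-{\tilde P\over2}-(\psi-\sqrt P)^2 .
\]
Since $\|\psi\|_\kappa^2\le1+4\epsilon^2$, it follows that
\[
\langle\|\varphi-\psi\|_\kappa^2\rangle
\le Q(U^c)+2P(U^c)+10\epsilon^2\le5Q(U^c)+18\epsilon^2 .
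\]
Normalization at most doubles the $L^2$ error.  With
Eq.~(\ref{eq:stable}), we conclude that with probability $0.9$, even
after tampering,
\begin{equation}
\label{eq:close}
\|\psi_{\rm cl}-\psi\|^2\le C\left[\epsilon^2+Q(U^c)\right].
\end{equation}
If $Q=Q_0$, this gives $\chi^2\le CS$.

For general $Q$, Chebyshev's inequality shows that with probability $0.9$
at least $NP(U^c)/2-5-t$ of the observed points lie in $U^c$.  Each lies
in a cell of length $1/\kappa$ contained in $U^c$.  By
Eq.~(\ref{eq:compare}) it contributes at least $1/(5N)$ to
\[
\int_{U^c}dx\,\psi_{\rm cl}^2\le2\|\psi_{\rm cl}-\psi_0\|^2+16\epsilon^2 .
\]
Thus $Q(U^c)\le C(\epsilon^2+\|\psi_{\rm cl}-\psi_0\|^2)$.  Together
with Eq.~(\ref{eq:close}), this gives
$H(Q,Q_0)\le C(\epsilon+\|\psi_{\rm cl}-\psi_0\|)$ with probability
$0.8$.  The statistic therefore exceeds the threshold once $H(Q,Q_0)$ is
a large multiple of $\epsilon$, and Theorem 3 is proved.

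The results become explicit when $d=1$, the model is fixed and $N$ is
large.  From here on, constants may depend on the model.  For a gaussian,
$X\asymp\sqrt{\ln\kappa}$ and $W\asymp1/\sqrt{\ln\kappa}$.  For
$1\le t\le cN$ the best resolution under tampering is
\begin{equation}
r\asymp\sqrt{t\over N}
+N^{-2/5}\left(\sqrt{\ln N}+{t\over\sqrt{\ln N}}\right)^{1/5}.
\end{equation}
The first $\ln N$ outliers cost only a constant factor.  After that the
resolution degrades as $t^{1/5}$, long before the obvious term
$\sqrt{t/N}$ matters.  Under background, $t$ is replaced by
$t/(1+\ln t)$ in the second term \cite{tildenote}.

How far, then, can Eq.~(\ref{eq:chi}) be improved?  No test of resolution
$r$ tolerates more than a constant times $Nr^2$ outliers.  Call a test
{\em fully robust\/} if it tolerates $t=\theta Nr^2\ge1$ tampered points,
for a fixed small $\theta>0$.  Theorem 3 with $t=S/2$ shows that Holy's
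statistic is fully robust at the resolution set by $S\asymp\kappa X$.
Theorem 1 with $t\asymp S$ shows that the best fully robust resolution is
set by
\begin{equation}
S\asymp\sqrt{\kappa X}+\kappa W ,
\end{equation}
with constants depending on $\theta$.  The room for improvement is thus
governed by the ratio $X/W$.  Table~\ref{t:rates} gives three examples.
For power-law tails $X\asymp W$, and Holy's statistic is optimal up to a
constant.  For a gaussian it can be improved by a factor of order at
most $(\ln N)^{1/3}$.  For a model that vanishes at its edges as a power
$\beta>1$, full robustness costs only a constant exactly when
$\beta\le3$.

\begin{table}
\caption[]{\label{t:rates}
Orders of the resolution under tampering, for models of finite Fisher
information on the line.  In the first row $\beta>0$ and
$X\asymp W\asymp\epsilon^{-2/\beta}$.  In the last row $\beta>1$,
$X\asymp1$ and $W\asymp\epsilon^{2/(\beta+1)}$.}
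\begin{tabular}{llll}
Model & Best test, $t=1$ & Best fully robust test & Bound of Theorem 3\\
\hline
$Q_0\asymp(1+|x|)^{-1-\beta}$ & $N^{-2\beta/(5\beta+2)}$
 & $N^{-\beta/(3\beta+2)}$ & $N^{-\beta/(3\beta+2)}$\\
gaussian & $N^{-2/5}(\ln N)^{1/10}$ & $N^{-1/3}(\ln N)^{-1/6}$
 & $N^{-1/3}(\ln N)^{1/6}$\\
$Q_0\asymp(1-x^2)_+^\beta$ & $N^{-2/5}$
 & $N^{-2/5}+N^{-(\beta+1)/(3\beta+1)}$ & $N^{-1/3}$\\
\end{tabular}
\end{table}

A similar limit applies to clean data, if $\chi^2$ is to be read as a
distance.  Suppose that some statistic estimates $H(P,Q_0)$ to within
$r$, with probability $2/3$, for every smooth $P$.  We may enlarge $r$
so that $Nr^2\ge2$.  A background with $t=Nr^2/2$ moves a density by at
most $r$.  The statistic then gives a test of resolution $5r$ whenever
the contaminated density is smooth.  For a gaussian model, Theorem 2
forces $r\ge cN^{-1/3}(\ln N)^{-1/2}$.

The conventional $\chi^2$ and its Hellinger counterpart are the two ends,
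$R=\infty$ and $R\asymp1$, of the family in Eq.~(\ref{eq:g}).  The
optimal test lies between them.  In the mean it treats a deviation
quadratically until the count reaches about $N\epsilon^2/t$ times its
predicted value, and linearly thereafter.  The small denominator that
makes the conventional statistic fragile is also what lets it detect
errors in sparsely populated tails.  Theorems 1 and 2 measure, for each
model, how much of that power can be kept in the presence of outliers.

\begin{thebibliography}{99}

\bibitem{Holy}
T.~E. Holy, Phys.\ Rev.\ Lett. {\bf 79}, 3545 (1997).

\bibitem{GG}
I.~J. Good and R.~A. Gaskins, Biometrika {\bf 58}, 255 (1971).

\bibitem{formnote}
This is Eq.~(14) of Ref.~\cite{Holy}, with the estimate in place of the
true density.  Theorem 3 concerns this form, with $\kappa=1/\epsilon$ and
a frequentist threshold.  No upper bound is claimed for the sum over data
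points in Eq.~(13) of that paper, for its minimum-sensitivity choice of
$\kappa$, or for its posterior calibration.  The lower bounds hold for
every test, and so cover all of these.

\bibitem{Beran}
R. Beran, Ann.\ Stat. {\bf 5}, 445 (1977).

\bibitem{Lindsay}
B.~G. Lindsay, Ann.\ Stat. {\bf 22}, 1081 (1994).

\bibitem{Suresh}
A.~T. Suresh, arXiv:2011.01848.  Robust Hellinger tests between two
hypotheses go back to Le~Cam and Birg\'e.

\bibitem{Ingster}
Yu.~I. Ingster, Theory Probab.\ Appl. {\bf 31}, 333 (1987).

\bibitem{VV}
G. Valiant and P. Valiant, SIAM J. Comput. {\bf 46}, 429 (2017).

\bibitem{BW}
S. Balakrishnan and L. Wasserman, Ann.\ Stat. {\bf 47}, 1893 (2019).

\bibitem{ASZ}
J. Acharya, Z. Sun, and H. Zhang, arXiv:2104.10740.

\bibitem{CJKL}
C.~L. Canonne, A. Jain, G. Kamath, and J. Li, arXiv:2106.13414.

\bibitem{Kania}
L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, arXiv:2510.20717.

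\bibitem{DKW}
C. Daskalakis, G. Kamath, and J. Wright, in {\em Proceedings of the 29th
ACM--SIAM Symposium on Discrete Algorithms\/} (2018).

\bibitem{HJW}
Y. Han, J. Jiao, and T. Weissman, arXiv:1605.09124.

\bibitem{CHLLN}
C.~L. Canonne, S.~B. Hopkins, J. Li, A. Liu, and S. Narayanan,
arXiv:2307.10273.

\bibitem{Huber}
P.~J. Huber, Ann.\ Math.\ Stat. {\bf 35}, 73 (1964).

\bibitem{tildenote}
The replacement is valid, with constants depending on the model, whenever
$X/W\le C\ln\kappa$.  This includes gaussian, exponential and power-law
tails on the line.  Since $\tilde X\ge X$, only the upper bound needs
proof.  If $S\ge t+\sqrt{\kappa^d(X+\tau W)}$, then
$y_*/y\le t(1+\ln t)/S\le1+\ln t$.  When $t(1+\ln t)\le S$, this gives
$\tilde X\le eX$.  Otherwise $t(1+\ln t)>\sqrt{\kappa^dX}$, so
$\ln\kappa\le C(1+\ln t)$ and
$\tilde X\le X\exp[(1+\ln t)^{1/3}]\le C\tau W$.  Increasing $\epsilon$
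by a constant factor absorbs either bound.

\bibitem{Szego}
G. Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed.\ (American
Mathematical Society, Providence, 1975), Secs.~1.71, 2.81, 5.1, 7.21 and
7.31.  For $s,z,\Lambda\ge0$ we use
$\sum_ne^{-\Lambda}\Lambda^nL_n(s)/n!=\Phi(s\Lambda)$ and
$|L_n(s)|\le e^{s/2}$;
$\Phi^{(k)}(z)=(-1)^kz^{-k/2}J_k(2\sqrt z)$;
$|J_k(2\sqrt z)|\le\min(1,z^{k/2}/k!)$; and
$|J_0(x)|\le\sqrt{2/(\pi x)}$ for $x>0$.  The expression for the variance
on the left of Eq.~(\ref{eq:var}) is Parseval's identity for the
Poisson--Charlier polynomials.

\bibitem{LNS}
O. Lepski, A. Nemirovski, and V. Spokoiny, Probab.\ Theory Relat.\
Fields {\bf 113}, 221 (1999).

\bibitem{WuYang}
Y. Wu and P. Yang, IEEE Trans.\ Inf.\ Theory {\bf 62}, 3702 (2016).

\bibitem{EL}
P.~P.~B. Eggermont and V.~N. LaRiccia, Ann.\ Stat. {\bf 27}, 1600 (1999).
That paper also gives Hellinger bounds for this estimate on clean data.

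\end{thebibliography}

\end{document}
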